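\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\Zero}{\mathrm{ZERO}}
\newcommand{\E}{\mathbb{E}}

\title{The Memory Cost of Rational Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One saturated LSTM cell maintains a counter that stops at zero, in $O(\log n)$ bits. A rational recurrence cannot compute this counter, but it can store its entire input and leave the work to a decoder \citep{merrill2020}. We ask how much it has to store. We allow stacks of linear recurrences with arbitrary functions between the layers and an arbitrary decoder. If $k$ units have forget gates that read the layers below, then the least space for the counter is $n^{1/(k+1)}$, up to a logarithmic factor, no matter how many other units there are. With less space, a stack errs on a constant fraction of the prefixes of some input. We also determine the effect of depth alone: for the running maximum over $m$ values, $L$ layers of any fixed width need $m^{1/L}$ bits, again up to a logarithmic factor. It follows that no amount of width lets $L$ elementwise layers emulate the LSTM cell in $o(n^{1/(2L)})$ bits. The bounds are unconditional, although both tasks are easy for threshold circuits and for communication protocols.
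\end{abstract}

\section{Introduction}

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Task & Encoder & Lower bound & Upper bound\\
\midrule
Counter & one s-LSTM cell & $\Omega(\log n)$ & $O(\log n)$\\
\midrule
Counter & no aware units & $\Omega(n)$ & $O(n)$\\
Counter & $k$ aware units & $\Omega(n^{1/(k+1)})$ & $O(n^{1/(k+1)}\log n)$\\
Counter & $L\ge2$ diagonal layers & $\Omega(n^{1/(2L)})$ & $O(n^{1/(L-1)}\log n)$\\
Maximum & $L$ layers & $\Omega(m^{1/L})$ & $O(m^{1/L}\log m)$\\
\bottomrule
\end{tabular}
\caption{Space in bits. Below the first row, the encoders are rational stacks with arbitrary decoders. The counter reads $n$ tokens. The maximum reads polynomially many tokens from $\{1,\dots,m\}$.}
\label{tab:summary}
\end{table}

Many efficient sequence models update their state linearly. Examples are the QRNN \citep{bradbury2017}, other rational RNNs \citep{peng2018}, and Mamba \citep{gu2023}. The gates of such a layer can read the input and the layers below, but cannot read the layer's own state. The gates of an LSTM can.

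\citet{merrill2020} compare these two designs along two axes: whether an encoder is \textbf{rational}, meaning computable by weighted finite automata (WFAs), and how much \textbf{space} it uses. They show that the saturated LSTM (s-LSTM) is not rational, using one cell that counts up and down and refuses to go below zero. We call it the \textbf{rectified counter}. They also observe that a WFA with $\Theta(n)$ space can record its input, so that with a strong enough decoder, rationality is no restriction at all.

Together these two facts suggest a question about how the axes interact. If the decoder is free, how much space does a rational encoder need to replace one LSTM cell? We answer this for stacks of rational layers, and summarize the results in Table~\ref{tab:summary}.

\paragraph{Aware units} Call a unit \emph{aware} if the transition matrix of its layer depends on the states of lower layers. We show that the optimal exponent of $n$ is exactly $1/(k+1)$, where $k$ is the number of aware units. Thus every fixed stack needs exponentially more bits than the cell it replaces, and each additional aware unit lowers the exponent. The upper bound holds for every max-plus WFA, so the rectified counter is, up to a logarithmic factor, the most expensive max-plus recurrence to express linearly. The lower bound comes from a general property of stacks: at almost every position, a stack with $k$ aware units can be run backwards on one of any $k+1$ well-separated time scales.

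\paragraph{Depth} Our construction puts its aware units in separate layers, and we show that for elementwise layers this is necessary if the exponent is to approach zero. The rectified counter can compute a running maximum. For the maximum over $m$ values we prove that the optimal exponent of $m$ with $L$ layers is exactly $1/L$. It is attained with one unit per layer, and no fixed width improves on it, even with dense matrices.

\paragraph{Earlier bounds} Circuit complexity separates deep linear RNNs from nonlinear ones under standard conjectures \citep{merrill2024,merrill2026}, and \citet{merrill2026} give an unconditional separation for one layer. The circuit approach does not reach the rectified counter, which lies in $\mathsf{TC}^0$. Other limitations depend on restricted gates and finite precision \citep{sarrof2024,grazzi2025}, or apply equally to linear and nonlinear RNNs \citep{jelassi2024}.

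The closest work is that of \citet{zubic2026}, who study essentially our model. They prove that $L$ layers of width $d$ and precision $p$ need $d^2p=\Omega(N/L^3)$ to compose $L+3$ functions on $N$ points, while $L+4$ layers need only $O(\log N)$ bits. Their bound allows growing width, whereas ours concern fixed width. However, their task becomes easy with more layers, and their proof converts a stack into a communication protocol. Both of our tasks have one-round protocols with logarithmic messages, so that conversion gives no polynomial bound for them. We obtain one task that is hard at every depth, and matching exponents that separate $k$ from $k+1$ and $L$ from $L+1$.

\paragraph{Roadmap} Section~\ref{sec:blocks} defines the model. Section~\ref{sec:aware} determines the cost of the counter in terms of aware units. Section~\ref{sec:depth} treats depth, with the longer proof in Appendix~\ref{app:depth}.

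\section{Building Blocks}\label{sec:blocks}

Our lower bounds hold over any field $\mathbb F$. Our constructions work over $\mathbb Q$ and use only integers. Arithmetic is exact, and logarithms are to base $2$.

\subsection{Rational Stacks}

\begin{definition}[Rational stack]
A rational stack over a finite alphabet $\Sigma$ has layers $1,\dots,L$. Layer $\ell$ has a state in $\mathbb F^{d_\ell}$, which starts at a fixed value and is updated by
\begin{equation}\label{eq:stack}
\bv c^\ell_t=\bv A^\ell(x_t,\bv c^{<\ell}_{t-1})\,\bv c^\ell_{t-1}+\bv u^\ell(x_t,\bv c^{<\ell}_{t-1}).
\end{equation}
Here $\bv c^{<\ell}$ lists the states of the lower layers, and the matrix $\bv A^\ell$ and vector $\bv u^\ell$ are arbitrary functions of their arguments.
\end{definition}

The arguments determine $\bv c^{<\ell}_t$, so the gates may read the current lower states too. The coordinates of a layer are its \emph{units}, and $d_\ell$ is its \emph{width}. A layer is \emph{plain} if $\bv A^\ell$ depends only on $x_t$, and \emph{aware} otherwise. The vector $\bv u^\ell$ is unrestricted in both cases. An aware unit is a unit of an aware layer. A stack is \emph{diagonal} if all its matrices are diagonal.

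The forward weights of a collection of WFAs form one plain layer. Feedforward blocks, normalization, output gates and skip connections can be absorbed into $\bv A^\ell$ and $\bv u^\ell$. A convolution of window length $w$ can be implemented with $w-1$ plain delay layers having $\bv A=0$. Hence every stack of QRNNs, saturated or not, is a diagonal rational stack.

We use two immediate consequences of \eqref{eq:stack}.

\paragraph{Differences} Suppose two runs agree below layer $\ell$ at some time and read the same tokens afterwards. Then they continue to agree below layer $\ell$, so they use the same matrices in layer $\ell$. At each step, their difference in layer $\ell$ is multiplied by this common matrix.

\paragraph{Substitution} Assign a nonempty string over $\Sigma$ to each letter of a new alphabet, and regard reading that string as one step. Since affine maps compose, the result is a rational stack with the same widths. Plain layers remain plain, and diagonal stacks remain diagonal.

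\subsection{Space and Decoders}

The \emph{configuration} $\bv c(x)$ is the tuple of all layer states after reading $x$. Following \citet{merrill2019} and \citet{merrill2020}, we measure memory by counting configurations. We do so for each stack separately.

\begin{definition}[Space]
The space of a stack is $S(n)=\log\,\lvert\{\bv c(x) : |x|\le n\}\rvert$.
\end{definition}

Any exact representation of the configuration needs $S(n)$ bits, so our lower bounds also bound total width times precision. A \emph{decoder} is any function of the configuration. A stack \emph{determines} a function $f$ if some decoder maps $\bv c(x)$ to $f(x)$ for all $x$. It \emph{recognizes} a language if it determines the indicator function.

\subsection{The Rectified Counter}

\begin{definition}[Rectified counter]
Define $r:\{a,b\}^*\to\mathbb N$ to be $0$ on the empty string, with
\[
r(xa)=r(x)+1,\qquad r(xb)=\max(r(x)-1,0).
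\]
Let $\Zero=\{x : r(x)=0\}$.
\end{definition}

This is the value of the cell in Theorem~2 of \citet{merrill2020}, who use it on strings $a^ib^j$. So one s-LSTM cell with a linear threshold decoder recognizes $\Zero$ in $O(\log n)$ space. A stack that recognizes $\Zero$ also determines $r$, because if $r(x)<r(x')$ then the suffix $b^{r(x)}$ separates $x$ from $x'$.

\subsection{Barcodes}

A scalar unit loses its past exactly when its forget gate is $0$. The interval decomposition used in persistent homology gives a similar picture for matrices.

\begin{theorem}[\citealp{gabriel1972}; see \citealp{zomorodian2005}]\label{thm:bars}
Let $\bv A_1,\dots,\bv A_N$ be $d\times d$ matrices over a field $\mathbb F$. There are a multiset of integer intervals $[s,e)\subseteq[0,N+1)$, called bars, and for each $0\le t\le N$ a basis $\{\bv v_{I,t}\}$ of $\mathbb F^d$ indexed by the bars $I$ containing $t$, with the following property. For $t<N$, the vector $\bv A_{t+1}\bv v_{I,t}$ equals $\bv v_{I,t+1}$ if $t+1\in I$, and is zero otherwise.
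\end{theorem}

In particular, each time lies in exactly $d$ bars. Suppose a nonzero vector at time $t$ is multiplied by $\bv A_{t+1},\bv A_{t+2},\dots$ and first vanishes at time $e$. Expanding it in the basis shows that some bar $[s,e)$ contains $t$.

\section{Aware Units}\label{sec:aware}

We first show what $k$ aware units can achieve, and then prove that the exponent is optimal.

\subsection{Summaries at Several Scales}

Say that $f$ has \emph{short summaries} if $f(x)$ is a function of $\varphi(x)$, where $\varphi$ is a monoid morphism taking polynomially many values on strings of length at most $n$. Every max-plus WFA with rational weights has short summaries: take $\varphi(x)$ to be its transition matrix on $x$, whose finite entries have size $O(n)$ and bounded denominators. The counter is an example, since the pair $(r,0)$ is updated max-plus linearly.

The next construction is an online form of the usual tree evaluation of an associative product \citep{blelloch1990}.

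\begin{theorem}\label{thm:upper}
Let $f$ have short summaries and let $k\ge0$. Then $f$ is determined in $O(n^{1/(k+1)}\log n)$ space by a stack of $k+2$ layers of width $1$, at most $k$ of them aware, with all forget gates in $\{0,1\}$. For $k=0$ the space is $O(n)$.
\end{theorem}

\begin{proof}
Divide the input into consecutive epochs, where epoch $p\ge1$ has length $p^k$. For $0\le j\le k$, divide epoch $p$ into \emph{$j$-chunks} of length $p^j$. Encode the values of $\varphi$ on strings of length at most $p^k$ with $\beta_p=O(\log(p+1))$ bits. For $k=0$, take $\beta_p=O(1)$.

The bottom layer is a plain clock holding $t$. Above it are units $1,\dots,k+1$, one per layer. For $j\le k$, unit $j$ lists the summaries of the completed $(j-1)$-chunks of the current $j$-chunk. Its forget gate is $0$ on the first token of a $j$-chunk and $1$ elsewhere. When the $i$th of these $(j-1)$-chunks is completed, for $0\le i<p$, the unit adds that chunk's code times $2^{i\beta_p}$. Unit $k+1$ is plain, with forget gate $1$. When epoch $p$ is completed, it adds the epoch's code times $2^{\beta_1+\dots+\beta_{p-1}}$. The code that unit $1$ needs is a function of the current token and the clock. The code that unit $j>1$ needs is a function of the clock and of unit $j-1$, which at that moment lists all the parts of the chunk.

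At time $t\ge1$, let $j$ be largest such that a $j$-chunk has just been completed. Units $k+1,k,\dots,j+1$ then list, in order, the summaries of chunks partitioning the input. The decoder multiplies them. The first $n$ tokens meet $O(n^{1/(k+1)})$ epochs, so each unit holds $O(n^{1/(k+1)})$ codes.
\end{proof}

\subsection{Local Reversibility}

A network that cannot forget accumulates information, as \citet{mackay2018} note for reversible RNNs. We will show that a stack can forget on only a few time scales at once. First we deal with the plain layers, using a word of minimal rank. This is a standard device for matrix semigroups \citep{okninski1998}.

Call a stack \emph{prompt} if, in every plain layer, a vector annihilated by the matrices of a nonempty string is already annihilated by the matrix of its first token.

\begin{lemma}\label{lem:prompt}
For every stack over $\{a,b\}$ there is a string $\zeta$ such that $r(x\zeta)=r(x)$ for all $x$, and the substitution $a\mapsto a\zeta$, $b\mapsto b\zeta$ yields a prompt stack.
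\end{lemma}

\begin{proof}
Let $\bv P(y)$ be the block-diagonal matrix whose blocks are the products of the matrices of the plain layers along $y$. Choose $z$ minimizing the rank of $\bv P(z)$, and set
\[
\zeta=a^{|z|}\,z\,b^{|z|+\#_a(z)-\#_b(z)}.
\]
While $\zeta$ is read, no $b$ arrives when the counter is zero, so $\zeta$ leaves the counter unchanged. Every string containing $z$ has the minimal rank. Hence, for a token $\sigma$ and any string $y$, the inclusion $\ker\bv P(\sigma\zeta)\subseteq\ker\bv P(\sigma\zeta y)$ is an equality. It is therefore an equality in each block.
\end{proof}

\begin{definition}[Local reversibility]
Let $x$ have length $N$ and run $\bv c_0,\dots,\bv c_N$, and let $g\le t\le N$. Consider all runs that start from an arbitrary configuration at time $t-g$ and read $x_{t-g+1}\cdots x_N$. We say $x$ is \emph{$(g,G)$-reversible at $t$} if every such run that meets the run of $x$ by time $\min(t+G,N)$ has already met it by time $t$.
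\end{definition}

In that case $\bv c_t$ can be recovered from a configuration up to $G$ steps later, without knowing the first $t-g$ tokens.

\begin{lemma}\label{lem:rev}
Let a prompt stack have $L$ layers and at most $k$ aware units. Let $R\ge1$ and $C=(R+1)^L$. Let $g_j\le G_j$, for $0\le j\le k$, be integers with $g_0\ge C$ and $g_{j+1}\ge C^2G_j$. For every string $x$ of length $N\ge 1$, at all but $4kN/R$ of the times $t\in[g_k,N]$, there is a $j$ such that $x$ is $(g_j,G_j)$-reversible at $t$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:bars} to the matrices that each aware layer uses on $x$, and pool the bars. Each time lies in at most $k$ bars, so their total length is at most $2kN$. Call $t$ \emph{exceptional} if some bar $[s,e)$ satisfies
\[
1\le e-t\le\frac{e-s}{R}\qquad\text{or}\qquad 1\le t-e+1\le\frac{e-s}{R}.
\]
At most $4kN/R$ times are exceptional.

Suppose $t$ is not exceptional, $C\le g\le t$, and $x$ is not $(g,G)$-reversible at $t$. We claim that some bar containing $t$ has length strictly between $g/C$ and $CG$.

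Take a run witnessing the failure. Let $t_0=t-g$, and let $t_i$ be the first time from $t_0$ on at which it agrees with the run of $x$ in layers $1,\dots,i$. Then $t_0\le t_1\le\dots\le t_L$ and $t<t_L\le t+G$. If $t_i>t_{i-1}$, the difference in layer $i$ is nonzero at time $t_{i-1}$, evolves by the matrices used on $x$, and first vanishes at time $t_i$. There are two cases:
\begin{enumerate}
\item[(a)] Layer $i$ is plain. Then $t_i=t_{i-1}+1$ by promptness.
\item[(b)] Layer $i$ is aware. Then there is a bar $[s,t_i)$ with $s\le t_{i-1}$.
\end{enumerate}

Let $\ell$ be least with $t_\ell>t$, and put $\delta_i=t-t_i+1\ge1$ for $i<\ell$. For $1\le i<\ell$ we have $t_i-t_{i-1}\le R\delta_i$. This is clear in case (a), and holds in case (b) because $t$ is not exceptional. Thus $\delta_{i-1}\le(R+1)\delta_i$, and
\[
\delta_{\ell-1}\ge\delta_0/C>g/C\ge1.
\]
It follows that $t_\ell-t_{\ell-1}\ge\delta_{\ell-1}>1$, so layer $\ell$ is in case (b). Its bar $[s,t_\ell)$ contains $t$ and has length at least $\delta_{\ell-1}>g/C$. Since $t$ is not exceptional, the length is less than $R(t_\ell-t)\le CG$. This proves the claim.

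The $k+1$ ranges $(g_j/C,\,CG_j)$ are disjoint, and at most $k$ bars contain $t$. So reversibility cannot fail for every $j$.
\end{proof}

\subsection{The Counter Uses Every Scale}

Raising the rectified counter to height $h$ stores a bit for about $h$ steps, after which it can be discarded. One counter can therefore be made to forget on any number of scales. Our accounting over geometrically separated scales is in the spirit of the chronogram method \citep{fredman1989}.

\begin{theorem}\label{thm:lower}
For every rational stack with $k$ aware units, there are $c,\varepsilon>0$ such that the following holds for all large $n$. If $S(n)<c\,n^{1/(k+1)}$, then for every decoder, some string of length $n$ has at least $\varepsilon n$ prefixes whose membership in $\Zero$ is decided incorrectly. In particular, recognizing $\Zero$ requires $\Omega(n^{1/(k+1)})$ space.
\end{theorem}

\begin{proof}
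Assume first that the stack is prompt and has at most $k$ aware units. Fix the constants
\[
\alpha=2^{-(k+1)},\qquad \theta=16^{-(k+1)},\qquad R=\frac{16(k+1)}{\alpha\theta},\qquad C=(R+1)^L.
\]
For an integer $K\ge1$, let $B=2C^2K$, $m_j=2C(8B)^j$ and $N=m_{k+1}$. The scales $g_j=m_j/2$ and $G_j=Km_j$, for $0\le j\le k$, satisfy the hypotheses of Lemma~\ref{lem:rev}, and each $G_j$ divides $N$.

\medskip\noindent\emph{The inputs.} A \emph{$j$-block} consists of a header of length $7m_j$ followed by a body of length $m_j$. The header carries one bit:
\[
0:\ b^{7m_j},\qquad\qquad 1:\ b^{4m_j}a^{3m_j}.
\]
The body of a $0$-block is $b^{m_0}$. For $j\ge1$, the body of a $j$-block is a sequence of $B$ blocks of level $j-1$. The input is a sequence of $B$ blocks of level $k$, and has length $N$. Choose all bits independently and uniformly.

Call a time $t$ \emph{central} if, for every $j\le k$, token $t$ lies in the second half of the body of a $j$-block. Since $B$ is even, exactly $\theta N$ times are central. For central $t$, let $\xi_{t,j}$ be the bit of the enclosing $j$-block. Let $y_t$ indicate that $x_1\cdots x_t\in\Zero$. Then
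\begin{equation}\label{eq:label}
y_t=1\iff \xi_{t,0}=\dots=\xi_{t,k}=0.
\end{equation}
Indeed, a header with bit $1$ leaves the counter at $3m_j$ or more, so it stays positive throughout the body. For the converse, note that a $j$-block entered with counter at most $4m_j$ is also left with counter at most $4m_j$. So in a sequence of $j$-blocks entered with counter $0$, each header with bit $0$ ends with counter $0$. Apply this for $j=k,\dots,0$. In particular, $\E y_t=\alpha$.

\medskip\noindent\emph{Reading bits from checkpoints.} Let $\hat y_t$ be the decoder's answer at time $t$. Suppose that on every input there are at most $\varepsilon_0N$ times with $\hat y_t\ne y_t$, where $\varepsilon_0=\alpha\theta/(4(k+1))$.

Let $\Gamma_j$ be the list of configurations at times $G_j,2G_j,\dots,N$. Its entropy is at most $S(N)N/G_j$. For central $t$, let $V_{t,j}$ consist of $\Gamma_j$ and all bits that occur after the header of the $j$-block enclosing $t$. Then $V_{t,j}$ determines the tokens after time $t-g_j$. It also determines $\bv c_{t^*}$, where $t^*$ is the first multiple of $G_j$ with $t^*\ge t$.

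Consider all runs that start at time $t-g_j$, read these tokens, and are in configuration $\bv c_{t^*}$ at time $t^*$. Set $U_{t,j}=1$ if the decoder accepts the time-$t$ configuration of every such run, and $U_{t,j}=0$ otherwise. This is a function of $V_{t,j}$. We always have $U_{t,j}\le\hat y_t$, with equality if $x$ is $(g_j,G_j)$-reversible at $t$. Define
\[
\Phi_t=\sum_{j=0}^k U_{t,j}\,(1-2\xi_{t,j}).
\]
If $\hat y_t=0$, then $\Phi_t=0$. If $\hat y_t=y_t=1$, then $\Phi_t=\sum_jU_{t,j}$ by \eqref{eq:label}. In the remaining case $\Phi_t\ge-(k+1)$. Therefore
\[
\Phi_t\ \ge\ y_t-\mathbf 1[\text{no scale is reversible at }t]-(k+1)\,\mathbf 1[\hat y_t\ne y_t].
\]
Let $\bar\Phi$ be the average of $\E\Phi_t$ over central $t$. By Lemma~\ref{lem:rev},
\begin{equation}\label{eq:below}
\bar\Phi\ \ge\ \alpha-\frac{4k}{R\theta}-\frac{(k+1)\varepsilon_0}{\theta}\ \ge\ \frac{\alpha}{2}.
\end{equation}

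\medskip\noindent\emph{Checkpoints hold few bits.} Let $I_{t,j}=1-H(\xi_{t,j}\mid V_{t,j})$. Since the bits are independent, this is the mutual information between $\xi_{t,j}$ and $\Gamma_j$ given all later bits. It depends on $t$ only through the enclosing $j$-block. By the chain rule, applied to the bits from last to first, its sum over the $j$-blocks is at most $H(\Gamma_j)$. A $j$-block contains at most $m_j$ central times, so the average of $I_{t,j}$ over central $t$ is at most
\[
\frac{m_j}{\theta N}\cdot\frac{S(N)N}{G_j}=\frac{S(N)}{\theta K}.
\]
Write $p=\Pr[\xi_{t,j}=0\mid V_{t,j}]$. Pinsker's inequality gives $1-H_2(p)\ge(2p-1)^2/2$ for the binary entropy $H_2$. Hence
\[
\E\big[U_{t,j}(1-2\xi_{t,j})\big]=\E\big[U_{t,j}(2p-1)\big]\le\sqrt{\E\big[(2p-1)^2\big]}\le\sqrt{2I_{t,j}}.
\]
By concavity, $\bar\Phi\le(k+1)\sqrt{2S(N)/(\theta K)}$. Comparing with \eqref{eq:below},
\[
S(N)\ \ge\ \frac{\alpha^2\theta}{8(k+1)^2}\,K,\qquad\text{where } N=2C(16C^2K)^{k+1}.
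\]

\medskip\noindent\emph{General stacks.} Apply this argument to the prompt stack of Lemma~\ref{lem:prompt}. The substitution preserves the counter and multiplies lengths by $1+|\zeta|$. Take $K$ largest with $(1+|\zeta|)N\le n$, so that $K=\Theta(n^{1/(k+1)})$ and $N=\Theta(n)$. Either the original stack has $S(n)=\Omega(K)$, or it errs on more than $\varepsilon_0N$ prefixes of some string of length at most $n$. In the second case, pad that string to length $n$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} fix the exponent for every $k$. A stack of s-QRNNs with $0/1$ gates has only $O(\log n)$ space, so it falls short by an exponential margin at every size.

\subsection{Case Study: One Layer}

The suffix attack of \citet{merrill2020} shows that an s-QRNN layer cannot preserve the fact that some prefix passed a counting test. Theorem~\ref{thm:lower} gives the cost of such a task for arbitrary WFAs. Let $\Zero^{\mathrm{rev}}$ be the set of strings in which no prefix has more $a$s than $b$s. This is the reversal of $\Zero$, because $r(x)$ is the largest value of $\#_a-\#_b$ on a suffix of $x$.

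\begin{corollary}
One rational layer needs $\Omega(n)$ space to recognize $\Zero^{\mathrm{rev}}$. Two plain layers recognize it in $O(\log n)$ space.
\end{corollary}

\begin{proof}
Suppose one layer recognizes the language in space $S(n)$. Add a constant coordinate to make its update linear, and restrict to the span of the reachable states. Write $\bv c(x)=\bv M(x)\bv c_0$, and choose a basis $\bv c(w_1),\dots,\bv c(w_q)$. The states $\bv c(w_ix)$ determine $\bv M(x)$. The matrix $\bv M(x^{\mathrm{rev}})$ can be maintained by one plain layer, which multiplies on the right by the matrix of each new token. This layer recognizes $\Zero$ in space at most $q\,S(n+O(1))$. Now apply Theorem~\ref{thm:lower} with $k=0$.

For the upper bound, the first layer computes $\#_a-\#_b$, and the second counts the times at which this value is positive.
\end{proof}

So a second layer removes the cost of $\Zero^{\mathrm{rev}}$, while no number of layers removes the cost of its mirror image.

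\section{Depth}\label{sec:depth}

Theorem~\ref{thm:lower} weakens as layers get wider, so it does not tell us whether depth is needed. To study this, we isolate an operation inside the counter. For every $v\ge1$,
\begin{equation}\label{eq:max}
r(x\,b^va^v)=\max(r(x),v).
\end{equation}
Let $\mathrm{MAX}_{m,T}$ be the task of determining the largest token of each nonempty string of length at most $T$ over $\{1,\dots,m\}$. Here the stack may depend on $m$ and $T$.

\subsection{The Running Maximum}

The upper bound narrows the range of candidates once per layer, much as selection algorithms do once per pass \citep{munro1980}.

\begin{theorem}\label{thm:maxupper}
A stack of $L$ layers of width $1$ solves $\mathrm{MAX}_{m,T}$ with $S(T)\le L\lceil m^{1/L}\rceil\log(T+1)$.
\end{theorem}

\begin{proof}
Represent each token $v$ by the $L$ digits of $v-1$ in base $\lceil m^{1/L}\rceil$, most significant first. Unit $j$ considers the tokens so far whose first $j-1$ digits match those of the current maximum. It stores the histogram of their $j$th digits as an integer in base $T+1$. The highest occupied bin is the $j$th digit of the maximum.

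To update, unit $j$ reads the first $j-1$ digits of the previous maximum from the lower units, and compares them with those of the new token. If the token's digits are smaller, the unit does nothing. If they are equal, it increments one bin. If they are larger, or if this is the first token, it resets and increments one bin.
\end{proof}

\begin{theorem}\label{thm:maxlower}
For all $L,d\ge1$ there is $c>0$ such that the following holds for all $m\ge2$. Let $T=m^{d+1}$. Every stack of $L$ layers of width at most $d$ that solves $\mathrm{MAX}_{m,T}$ has $S(T)\ge c\,m^{1/L}$. For diagonal stacks, the same holds with $T=m$.
\end{theorem}

\paragraph{Proof sketch} We maintain a sequence of slots. Each slot offers strings with many different maxima, and the layers handled so far end the slot in the same state whichever string is used. To handle the next layer, we first use strings with small maxima to trigger the resets that such strings can trigger. The layer is then reversible on a band of values. A reversible layer with $S$ bits can keep track of only $O(S)$ windows within this band, so we restrict to a window that it neglects. Each layer shrinks the range of values by a factor $O(S)$. If $m$ is much larger than $S^L$, two different maxima survive all the layers. Appendix~\ref{app:depth} gives the full proof.

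\subsection{Width Does Not Replace Depth}

\begin{corollary}\label{cor:diag}
A diagonal stack with $L$ layers, of any widths, needs $\Omega(n^{1/(2L)})$ space to recognize $\Zero$. For $L\ge2$, space $O(n^{1/(L-1)}\log n)$ suffices.
\end{corollary}

\begin{proof}
Such a stack determines $r$. By \eqref{eq:max}, the substitution $v\mapsto b^va^v$ turns it into a diagonal stack solving $\mathrm{MAX}_{m,m}$. Theorem~\ref{thm:maxlower} gives $S(2m^2)\ge c\,m^{1/L}$ for all $m\ge2$. The upper bound is Theorem~\ref{thm:upper} with $k=L-2$.
\end{proof}

\section{Conclusion}

A rational encoder with an unrestricted decoder can replace an LSTM cell, but it pays in space. For the rectified counter, the cost with $k$ aware units is $n^{1/(k+1)}$. For the running maximum, the cost with $L$ layers is $m^{1/L}$. Both are tight up to a logarithmic factor, and neither can be lowered by more powerful functions between the layers.

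The results concern exact recurrences of fixed size. Rounding the state after each step is a nonlinear operation inside the recurrence, and our lower bounds do not cover it. Our constructions use specially designed gates, and we make no claim that they are learnable. For the counter at fixed depth, two questions remain open. One is the exact exponent in Corollary~\ref{cor:diag}. The other is whether dense layers also obey a lower bound in $n$ whose exponent does not depend on their width.

\appendix

\section{Eliminating Layers}\label{app:depth}

We prove Theorem~\ref{thm:maxlower}. Write $S=S(T)$, which is at least $1$ because $m\ge2$. Set
\[
D=d+1,\qquad \eta_\ell=\tfrac14(17D)^{\ell-L},\qquad K=\lceil 4DS/\eta_0\rceil.
\]
Let $\Lambda=2DK$ in the diagonal case and $\Lambda=(2K+1)^D$ in the general case. For $0\le\ell\le L$, let
\[
M_\ell=4(2DK)^{L-\ell},\qquad T_\ell=(2D\Lambda)^{L-\ell}.
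\]
We have $K=O(S)$, with a constant depending only on $d$ and $L$. Suppose $S<c\,m^{1/L}$ for a sufficiently small $c$. Then $M_0\le m$ and $T_0\le T$. We derive a contradiction.

The \emph{value} of a nonempty string is its largest token.

\begin{definition}[Menu]
An \emph{$\ell$-menu} consists of an interval $J$ of $M_\ell$ integers and sets of nonempty strings $P_1,\dots,P_{T_\ell}$, called \emph{slots}, such that:
\begin{enumerate}
\item The strings in a slot have distinct values in $J$, and miss at most $\eta_\ell M_\ell$ members of $J$.
\item Every concatenation $w_1\cdots w_{T_\ell}$ with $w_i\in P_i$ has length at most $T_0$.
\item For each $i$, the states of layers $1,\dots,\ell$ after $w_1\cdots w_i$ do not depend on the choices.
\end{enumerate}
\end{definition}

For a $0$-menu, take $J=\{1,\dots,M_0\}$ and let every slot consist of these single tokens. An $L$-menu contains at least three strings with different values and the same configuration, which is the contradiction we want. So it suffices to turn an $\ell$-menu into an $(\ell+1)$-menu.

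\paragraph{Setup} Fix an $\ell$-menu with $\ell<L$. Since $\eta_\ell<1/2$, each slot has a string with value in the lower half of $J$. Choose one as its \emph{filler}. Divide the upper half of $J$ into equal \emph{bands} $0,\dots,d$, in increasing order. Divide each band into $K$ \emph{windows} of $M_{\ell+1}$ consecutive integers. A string is \emph{$p$-admissible} if its value lies in or below band $p$.

By property 3, each string in each slot acts on layer $\ell+1$ by an affine map that does not depend on earlier choices. Its \emph{rank} is the rank of the linear part. This linear part is diagonal if the stack is.

Divide the slots into $2DT_{\ell+1}$ \emph{groups} of $\Lambda$ consecutive slots. Fix a group, and let $Z$ be the set of states of layer $\ell+1$ that the menu can produce at the start of the group. A \emph{filling} of an initial segment of the group chooses one string from each of its slots. The \emph{action} of a filling is its affine map restricted to $Z$. An action is determined by the images of at most $D$ points of $Z$ that span $Z$ affinely, and each image is reachable by an input of length at most $T$. So a given segment has at most $2^{DS}$ actions.

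\begin{definition}[Frame]
A \emph{frame for band $p$} consists of an initial segment of the group, $2K$ \emph{free} slots in it, and a fixed string of value below band $p$ in each of its other slots. Its fillings use the fixed strings, and any $p$-admissible strings in the free slots. We require the following \emph{cancellation} property. Cut the segment just before any free slot, let $u,u'$ fill the left part, and let $y,y'$ fill the right part. Then $uy$ and $u'y$ have the same action if and only if $uy'$ and $u'y'$ do.
\end{definition}

\begin{lemma}\label{lem:frame}
Every group has a frame for some band.
\end{lemma}

\begin{proof}
\emph{Diagonal case.} Split the group into $D$ stretches of $2K$ slots, numbered $0,\dots,d$ from right to left. We process them in this order. When we reach stretch $p$, stretches $0,\dots,p-1$ have been filled with strings of value below band $p$. Call a unit \emph{erased} if one of those strings multiplies it by $0$.

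If some $p$-admissible string in stretch $p$ multiplies an unerased unit by $0$, use that string, use fillers in the rest of the stretch, and continue. This can happen at most $d$ times, so for some $p\le d$ there is no such string. Make the slots of stretch $p$ free, use fillers to its left, and take the whole group as the segment.

The final value of an erased unit is the same for all fillings. On each other unit, every filling of the right part of a cut is injective. Hence $uy$ and $u'y$ have the same action exactly when $u$ and $u'$ have the same action on the unerased units. This condition does not involve $y$.

\medskip\noindent\emph{General case.} Suppose there is no frame. Let $N_p=(2K+1)^p-1$. We show by induction on $p\le D$ that any $N_p$ consecutive slots of the group can be filled with strings of value below band $p$ so that the composite has rank at most $d-p$. For $p=D$ there is no constraint on values. This is a contradiction for $p=D$, since $N_D<\Lambda$ and no rank is negative.

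For $p=0$, take the empty filling. Since $N_{p+1}=(2K+1)N_p+2K$, the induction hypothesis lets us fill $N_{p+1}$ consecutive slots in the form
\[
z_0\,w_1\,z_1\cdots w_{2K}\,z_{2K}.
\]
Here each $z_i$ is fixed, has rank at most $d-p$, and uses values below band $p$. Each $w_i$ comes from a single slot. If some $p$-admissible choice of the $w_i$ gives total rank less than $d-p$, the induction step is complete.

Otherwise, make the slots of the $w_i$ free, use fillers before $z_0$, and end the segment after $z_{2K}$. For every admissible $y=w_iz_i\cdots w_{2K}z_{2K}$, we have
\[
\operatorname{rank}(z_{i-1}y)\ge d-p\ge\operatorname{rank}(z_{i-1}),
\]
so $y$ is injective on the image of $z_{i-1}$. Any two left parts $u,u'$ end in $z_{i-1}$. Hence $uy$ and $u'y$ have the same action exactly when $u$ and $u'$ do. This is a frame, contrary to our assumption.
\end{proof}

Call a window $W$ \emph{good} for a group if there are fillings of the group, all with the same action, whose values include all but at most $\eta_{\ell+1}M_{\ell+1}$ members of $W$.

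\begin{lemma}\label{lem:good}
Every group has at least $K/2$ good windows.
\end{lemma}

\begin{proof}
Take a frame for some band $p$, and let $W_1<\dots<W_K$ be the windows of that band. Number the free slots $1,\dots,2K$ from left to right. For an offset $0\le o<K$, pair $W_i$ with free slot $o+i$. A \emph{hole} is a member of $W_i$ missed by the paired slot.

Each pair of a slot and a window occurs for at most one offset. So there are at most $2K\eta_\ell M_\ell$ holes over all offsets. Fix an offset with at most $2\eta_\ell M_\ell=4DK\eta_\ell M_{\ell+1}$ holes. For all but $K/4$ indices $i$,
\begin{equation}\label{eq:holes}
W_i\text{ has at most }16D\eta_\ell M_{\ell+1}\text{ holes.}
\end{equation}

For $0\le i\le K$, let $\mathcal F_i$ be the set of fillings of the frame of the following form. For each $h\le i$, free slot $o+h$ holds its filler or a string with value in $W_h$. All other free slots hold their fillers. Let $\mathcal A_i$ be the set of actions of these fillings. Then
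\[
\mathcal A_0\subseteq\dots\subseteq\mathcal A_K,\qquad |\mathcal A_0|=1,\qquad |\mathcal A_K|\le2^{DS}.
\]
Since $\log(1+\eta_0)\ge\eta_0$, for all but $DS/\eta_0\le K/4$ indices $i$ we have
\begin{equation}\label{eq:growth}
|\mathcal A_i|\le(1+\eta_0)\,|\mathcal A_{i-1}|.
\end{equation}

At least $K/2$ indices satisfy both \eqref{eq:holes} and \eqref{eq:growth}. Fix such an $i$, and choose one representative in $\mathcal F_{i-1}$ for each action in $\mathcal A_{i-1}$. The representatives agree from free slot $o+i$ onwards, and their values lie below $W_i$.

For each $v\in W_i$ that is not a hole, replace the filler in free slot $o+i$ by the string of value $v$. By cancellation, the representatives still have distinct actions. So at least $|\mathcal A_{i-1}|$ members of $\mathcal A_i$ are realized by fillings of value $v$. By averaging, some single action is realized with at least a fraction
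\[
\frac{1-16D\eta_\ell}{1+\eta_0}\ \ge\ 1-17D\eta_\ell\ =\ 1-\eta_{\ell+1}
\]
of the values in $W_i$. Extend these fillings to the whole group with fillers. Their values are unchanged and their actions remain equal, so $W_i$ is good.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maxlower}]
There are $DK$ windows and $2DT_{\ell+1}$ groups. By Lemma~\ref{lem:good}, some window $W$ is good for at least $T_{\ell+1}$ groups. Select the first $T_{\ell+1}$ of these and discard everything after the last one. Each selected group becomes a new slot, holding its fillings with a common action, one for each value of $W$ that they realize. Fill the unselected groups with fillers, and prepend them to the strings of the next new slot. The fillers have values below $W$, so no value changes.

With the interval $W$, these slots satisfy properties 1 and 2 of an $(\ell+1)$-menu. Property 3 is inherited for layers $1,\dots,\ell$. For layer $\ell+1$ it follows by induction over the new slots: the state at the start of a selected group is independent of the choices and lies in $Z$, and all retained fillings act equally on $Z$. We have thus built an $(\ell+1)$-menu. After $L$ steps we obtain an $L$-menu, which is the required contradiction.
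\end{proof}

\end{document}
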